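# Patterned random matrices: how many entries does Poisson statistics need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Srivastava observed numerically that a Gaussian reverse cyclic matrix of odd size $n$ keeps Poisson level spacings when only $m=(n+1)/2$ entries of its first row are non-zero. We determine how far $m$ can be lowered. Three entries are enough and two never are: for any fixed non-zero values at positions $0,1,q$, with $q\to\infty$ and $q=n^{o(1)}$, the symmetry reduced spectrum converges locally to a Poisson process. For Gaussian entries and prime $n$, every placement of the zeros gives Poisson statistics as soon as $m\to\infty$, however slowly. For consecutive Gaussian entries the same holds for all odd $n$, while for fixed $m\ge2$ the spacing distribution stays at Kolmogorov distance at least $1/(6m)$ from the exponential law. In the same range of $q$, two independent entries give Poisson statistics in a symmetric circulant matrix, and the singular statistics of Bogomolny, Gerland and Schmit in the even sector of a palindromic symmetric Toeplitz matrix.

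## 1. Introduction

Random matrix theory predicts level fluctuations from symmetry alone, and Poisson statistics is expected in its place when a system is integrable [1]. Patterned matrices show how the structure of a matrix can override its symmetry class. The positive non-trivial eigenvalues of a Gaussian reverse cyclic matrix, for instance, are independent, although the matrix is real symmetric [2].

Ali and Srivastava [3] compared three real symmetric ensembles with $(n+1)/2$ independent entries: reverse cyclic matrices with additional zeros, symmetric circulant matrices and palindromic symmetric Toeplitz matrices. They treated the $3\times3$ cases analytically and simulated size $101$. The additional zeros change the $3\times3$ spacing law, but the large matrices again appear to be Poisson. This raises the question of how many zeros are needed to destroy Poisson statistics, and whether their position matters.

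With few entries, the question approaches two other subjects. One is the Berry–Tabor conjecture. Poisson limits are known for lattice points near rough random curves [4], and low order correlations have been computed for flat tori and boxes (see [5, 6]). Full Poisson statistics is also known for some sequences modulo one, such as $\alpha k^2$ along special subsequences [7]. The other subject is the local random energy model. The theorem of Bovier and Kurkova [8] gives Poisson statistics for correlated Gaussian energies, provided that correlated tuples are rare at a rate tied to the number of levels. Here the number of random variables may be arbitrarily small compared with the number of levels, and no such rate is available.

In this paper we find the threshold for the best placement of the zeros and, for prime $n$, for the worst. The first is three entries and the second is $m\to\infty$. Both are obtained in Section 2, along with a lower bound for the consecutive pattern of [3]. Sections 3 and 4 carry the minimal construction over to the other two ensembles.

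Throughout, $N=\lfloor (n-1)/2\rfloor$ and $x_k=2\pi k/n$. Let levels $\Lambda_1,\dots,\Lambda_N$ have a continuous limiting distribution function $\Phi$, and unfold them as $u_k=N\Phi(\Lambda_k)$. We call the spectrum *Poisson* if, for every continuous compactly supported $f\ge0$,

$$
\frac1N\int_0^N\exp\Big(-\sum_kf(u_k-t)\Big)\,dt\longrightarrow\exp\Big(-\int(1-e^{-f})\Big). \tag{1}
$$

This says that the levels of a single matrix, seen from a uniform point $t$, converge in law to the unit Poisson process. Deleting $o(N)$ levels does not affect (1).

Let $W(s)$ be the fraction of the $N$ nearest neighbour gaps, taken on the circle $\mathbb R/N\mathbb Z$, that exceed $s$. Then

$$
\mathbb P_t\big(\text{no level in }(t,t+s]\big)=\int_s^\infty W(s')\,ds'. \tag{2}
$$

Since $W$ is monotone, (1) implies $\sup_s|W(s)-e^{-s}|\to0$.

## 2. Reverse cyclic matrices with few non-zero entries

Let $n$ be odd and $H_{ij}=a_{i+j \bmod n}$ for $0\le i,j<n$. The eigenvalues are the trivial one, $\sum_ja_j$, and the pairs $\pm\Lambda_k^{1/2}$, where

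$$
\Lambda_k=\Big|\sum_ja_je^{\mathrm ijx_k}\Big|^2,\qquad 1\le k\le N. \tag{3}
$$

As in [3], we keep the positive member of each pair. Squaring it does not change the unfolded levels.

The simplest case has two non-zero entries $a,b$ at distance $d$, so that $\Lambda_k=a^2+b^2+2ab\cos(dx_k)$. If $d$ is coprime to $n$, the unfolded levels are equally spaced. Otherwise they take at most $(n+3)/6$ distinct values, and a positive fraction of the gaps vanish. With one entry all levels coincide. Hence **two or fewer entries never give a Poisson spectrum.**

### 2.1. Spacing distribution with three entries

Let $q=q_n$ be integers with

$$
q\to\infty,\qquad \log q/\log n\to0. \tag{4}
$$

**Theorem 1.** *Fix non-zero real numbers $a,b,c$ and assume (4). The reverse cyclic matrix with $a_0=a$, $a_1=b$, $a_q=c$ and all other $a_j=0$ has a Poisson spectrum.*

For example, $a=b=c=1$ and $q=\lfloor\log n\rfloor$ give explicit $0/1$ matrices with three ones in each row. We prove a more general statement.

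**Proposition 1.** *Let $A,B,\varphi$ be real analytic on $(0,\pi)$, with $B>0$ and $(A+B)'\ne0$ everywhere. Under (4), the spectrum*

$$
\Lambda_k=A(x_k)+B(x_k)\cos\big(qx_k-\varphi(x_k)\big),\qquad 1\le k\le N,
$$

*is Poisson. Here $n$ may have either parity.*

For Theorem 1, write $c(a+be^{\mathrm ix})=|c|R(x)e^{\mathrm i\varphi(x)}$. Since $R^2=a^2+b^2+2ab\cos x$, neither $R$ nor $R'$ vanishes on $(0,\pi)$. The proposition applies with $A=R^2+c^2$ and $B=2|c|R$, because $A+B=(R+|c|)^2$.

Near a given energy the levels form of order $q$ arithmetic progressions. A superposition of many independent sparse sequences is classically Poisson [9], so the task is to show that the offsets of these progressions decouple as the energy varies. Put $e_\pm=A\pm B$ and

$$
\Omega=\{(x,E):e_-(x)<E<e_+(x)\},\qquad \alpha(x,E)=\arccos\frac{E-A(x)}{B(x)}\in(0,\pi).
$$

By Weyl's criterion, $(x_k,qx_k)$ equidistributes in $(0,\pi)\times\mathbb R/2\pi\mathbb Z$. Thus $(x_k,\Lambda_k)$ has limiting density $\pi^{-2}|\partial_E\alpha|$ on $\Omega$. Its $E$-marginal $\rho$ is the density of $\Phi$.

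**Lemma 1.** *Let $\xi_1,\dots,\xi_p$ be distinct, and let $I$ be a non-degenerate interval with $\{\xi_l\}\times I\subset\Omega$ for all $l$. Let $\mathcal A_l,\mathcal B_l$ be polynomials in $\partial_x$ with constant coefficients. If*

$$
\sum_l\big(\mathcal A_l\alpha+\mathcal B_l(\alpha^2)\big)(\xi_l,E) \tag{5}
$$

*is constant on $I$, then all $\mathcal A_l$ and $\mathcal B_l$ vanish.*

*Proof.* The points $e_+(\xi_l)$ are distinct and lie to the right of $I$, while all $e_-(\xi_l)$ lie to the left. Continue (5) in $E$ through the upper half plane, once around $e_+(\xi_l)$, and back. For $x$ near $\xi_l$ this replaces $\alpha$ by $-\alpha$. The other terms are unchanged. Subtracting gives $\mathcal A_l\alpha(\xi_l,\cdot)=0$.

As $E\uparrow e_+(\xi_l)$, the function $\partial_x^j\alpha(\xi_l,E)$ is asymptotic to a non-zero multiple of $(e_+(\xi_l)-E)^{1/2-j}$, because $e_+'\neq0$. Hence $\mathcal A_l=0$ for every $l$.

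Now continue around $e_-(\xi_l)$. This replaces $\alpha$ by $2\pi-\alpha$ near $\xi_l$, and near any other $\xi_{l'}$ with the same value of $e_-$. The result is a relation of the form (5) with $\mathcal A_l=-4\pi\mathcal B_l$. The first part gives $\mathcal B_l=0$. ∎

Fix a compact interval $I$ and a finite union $\mathcal K$ of compact intervals with $\mathcal K\times I\subset\Omega$. For $\sigma=\pm1$, the implicit function theorem solves

$$
x=\xi+\varepsilon\big(\varphi(x)+\sigma\alpha(x,E)\big) \tag{6}
$$

by a function $x=X_\sigma(\xi,\varepsilon,E)$ that is holomorphic near $\mathcal K\times\{0\}\times I$. A *branch* is a pair $\beta=(\xi,\sigma)$ with $\xi\in\mathcal K\cap(2\pi/q)\mathbb Z$. We write $x_\beta(E)=X_\sigma(\xi,1/q,E)$.

If $x_\beta(E)=x_k$, then $\Lambda_k=E$, and we say that $\beta$ carries this level. Conversely, each level with $(x_k,\Lambda_k)\in\mathcal K\times I$ is carried by exactly one branch, unless $x_k$ is within $O(1/q)$ of $\partial\mathcal K$.

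**Lemma 2.** *Fix $r$ and $\nu$. For all large $n$, all distinct branches $\beta_1,\dots,\beta_r$, all non-zero $h\in\mathbb Z^r$ and all intervals $I'\subset I$,*

$$
\Big|\int_{I'}\exp\Big(\mathrm in\sum_ih_ix_{\beta_i}(E)\Big)dE\Big|\le q^{-\nu}.
$$

The proof combines an interpolation estimate with van der Corput's lemma, as Technau and Yesha [10] do for $k^\alpha$ modulo one. The extra difficulty here is that the branches $(\xi,+)$ and $(\xi,-)$ have opposite velocities to first order in $1/q$.

*Proof.* Put $Y=\varphi+\sigma\alpha$, evaluated at $x=\xi$. Equation (6) gives $X_\sigma=\xi+\varepsilon Y+\varepsilon^2Y\partial_xY+O(\varepsilon^3)$. Separating the parts that are odd and even in $\sigma$, we get

$$
\partial_EX_\sigma=\sigma\varepsilon P+\varepsilon^2Q,\qquad P|_{\varepsilon=0}=\partial_E\alpha,\qquad Q|_{\varepsilon=0}=\tfrac12\partial_E\partial_x(\alpha^2), \tag{7}
$$

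where $P,Q$ are holomorphic in $(\xi,\varepsilon,E)$ and independent of $\sigma$.

Suppose that the lemma fails along a sequence of $n$. Collecting branches with the same $\xi$, write

$$
\psi:=\sum_ih_ix_{\beta_i}'=\sum_j\big(c_jP(\xi_j)+d_jQ(\xi_j)\big).
$$

The $\xi_j$ are at least $2\pi/q$ apart, and some coefficient has modulus at least $q^{-2}$. Pass to a subsequence on which the number of the $\xi_j$ is constant and each converges. Group them by their limits.

In each group, use Newton's interpolation formula to rewrite the sum in terms of the divided differences $P[\xi_1],P[\xi_1,\xi_2],\dots$ and those of $Q$. Let $\Delta$ be the largest modulus of a new coefficient. Each divided difference is a combination of values with coefficients $O(q^{r-1})$, so $\Delta\ge C^{-1}q^{-r-1}$.

Divided differences at coalescing points converge to Taylor coefficients. Along a further subsequence, $\psi/\Delta$ therefore converges on $I$, with all its derivatives, to the $E$-derivative of an expression (5) whose operators are not all zero. By Lemma 1 the limit is a non-zero analytic function. So $I$ splits into finitely many closed intervals, on each of which the limit or one of its derivatives has no zero.

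In the first case, integrate by parts. In the second, use van der Corput's lemma: if $|\Psi^{(j)}|\ge1$ on an interval and $j\ge2$, then $|\int e^{\mathrm i\lambda\Psi}|\le C_j\lambda^{-1/j}$ there [11, Ch. VIII]. Along the subsequence, the integral is thus $O((nq^{-r-1})^{-\omega})$ for some $\omega>0$. By (4) this is $o(q^{-\nu})$, a contradiction. ∎

*Proof of Proposition 1.* Let $J$ be a bounded interval. The branch $\beta$ carries a level in $E+J/N$ exactly when $nx_\beta(E)/2\pi$ lies, modulo one, in the arc

$$
-\frac n{2\pi}\big(x_\beta(E+J/N)-x_\beta(E)\big).
$$

Its endpoints are within $O(1/n)$ of those of $-\pi^{-1}x_\beta'(E)J$. By (7), $|x_\beta'|$ is of order $1/q$ and $x_\beta''=O(1/q)$. In particular, a branch carries at most one such level for large $n$.

Cut $I$ into $q$ equal pieces, and let $E$ be uniform in one of them. Across the piece, the endpoints of each arc move by $O(q^{-2})$. The Erdős–Turán–Koksma inequality [12] says that a probability measure on $(\mathbb R/\mathbb Z)^r$ with Fourier coefficients $c_h$ gives every box its volume, up to an error

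$$
C_r\Big(D^{-1}+\sum_{0<\|h\|_\infty\le D}|c_h|\Big).
$$

Take $D=q^{r+1}$ and use Lemma 2 with $\nu$ large. The probability that distinct branches $\beta_1,\dots,\beta_r$ carry levels in $E+J_1/N,\dots,E+J_r/N$ is then

$$
\prod_{i=1}^r\frac{|J_i|\,|x'_{\beta_i}(E_0)|}{\pi}+O(q^{-r-1}), \tag{8}
$$

where $E_0$ is any point of the piece. By (7) and a Riemann sum, uniformly on $I$,

$$
\frac1\pi\sum_\beta|x_\beta'(E)|\to\rho_{\mathcal K}(E):=\frac1{\pi^2}\int_{\mathcal K}|\partial_E\alpha|\,dx .
$$

Sum (8) over the $O(q^r)$ tuples. The $r$th factorial moment measure of the carried points $N(\Lambda_k-E)$ gives $J_1\times\dots\times J_r$ the mass $\rho_{\mathcal K}(E_0)^r\prod|J_i|+o(1)$, uniformly over the pieces. By the method of moments, these points converge, jointly with $E$, to a Poisson process of intensity $\rho_{\mathcal K}(E)$.

Given $\eta>0$, finitely many sets $\mathcal K\times I$, with non-overlapping intervals $I$, contain all but $\eta$ of the limiting mass of $\Omega$. The lost intensity has integral at most $\eta$. At most $(\eta+o(1))N$ levels are not carried. They enter a given window $E+J/N$ for a set of $E$ of Lebesgue measure $O(\eta)$, whose $\rho$-measure tends to zero with $\eta$. Therefore, when $E$ has density $\rho$,

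$$
\big(E,\{N(\Lambda_k-E)\}_k\big)\ \Longrightarrow\ \big(E,\ \text{Poisson process of intensity }\rho(E)\big). \tag{9}
$$

The law of $E$ does not depend on $n$, so Lusin's theorem allows us to rescale by the measurable function $\rho(E)$. Finally, $t=N\Phi(E)$ is uniform on $[0,N]$, $\Phi$ is monotone, and $\Phi'(E)=\rho(E)\in(0,\infty)$ almost surely. This gives (1). ∎

### 2.2. Spacing distribution for a general pattern of zeros

**Theorem 2.** *Let $n$ be odd and let $S=S_n\subset\mathbb Z_n$ have $m\to\infty$ elements, three of which have pairwise differences coprime to $n$. Let $a_j=g_j/\sqrt m$ for $j\in S$, with $g_j$ independent standard Gaussians, and let $a_j=0$ otherwise. Then the levels (3) satisfy (1) in probability, with $\Phi(E)=1-e^{-E}$.*

The coprimality condition holds for every pattern when $n$ is prime. It holds for consecutive entries whenever $n$ is odd, so the observation of [3] is included.

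Write $e(x)=e^{2\pi\mathrm ix}$ and, for $k,h\in\mathbb Z_n$,

$$
Z_k=\frac1{\sqrt m}\sum_{j\in S}g_je(jk/n),\qquad \Lambda_k=|Z_k|^2,\qquad \gamma(h)=\frac1m\sum_{j\in S}e(jh/n).
$$

Then $\mathbb EZ_k\bar Z_l=\gamma(k-l)$ and $\mathbb EZ_kZ_l=\gamma(k+l)$. For $0<\delta<1/2$ let $\Gamma=\{h:|\gamma(h)|>\delta\}$. Parseval's identity gives

$$
|\Gamma|\le n/(m\delta^2). \tag{10}
$$

Call $k$ *regular* if $2k\notin\Gamma$. All but $o(n)$ indices are regular. For all but $o(n^2)$ pairs, the covariance of $(Z_k,Z_l)$ is within $O(\delta)$ of that of two independent standard complex Gaussians. Chebyshev's inequality then identifies $\Phi$.

The main step is to show that correlated levels are rarely close. A plain union bound can lose a factor $\log n$, which is too much when $m$ grows slowly.

**Lemma 3.** *Fix $\delta$ and $K$. The expected number of $k$ for which some $h\in\Gamma\setminus\{0,-2k\}$ satisfies $|\Lambda_{k+h}-\Lambda_k|\le K/n$ is $o(n)$.*

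*Proof.* We may assume that $k$ is regular. Define $\mu\ge0$ by

$$
\mu(h)^2=\frac1{m^2}\sum_{i,j\in S}\sin^2\frac{\pi(i-j)h}n=\frac{1-|\gamma(h)|^2}2 .
$$

The function $\mu$ is even and subadditive, and $\mu(2k)>0.6$. Put $h'=2k+h$, so that $\Lambda_{k-h'}=\Lambda_{k+h}$. If $\mu(h')<\mu(h)$, then $-h'$ also lies in $\Gamma\setminus\{0,-2k\}$, and we use it in place of $h$. We may therefore assume $\mu(h')\ge\mu(h)$, and hence $\mu(h')\ge1/4$.

*Step 1: one pair.* The difference $\Lambda_{k+h}-\Lambda_k$ is the quadratic form in $g$ with matrix

$$
M_{ij}=-\frac2m\sin\frac{\pi(i-j)h}n\,\sin\frac{\pi(i-j)h'}n .
$$

This is a difference of two positive semidefinite matrices of trace one and rank at most two. It has rank at most four and trace zero, so its singular values satisfy $1\ge\sigma_1\ge\sigma_2\ge\sigma_1/3$.

For bounded Euclidean random vectors $X,Y$, and an independent copy $(X',Y')$ of the pair,

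$$
\mathbb E|X-X'|^2|Y-Y'|^2\ge\tfrac12\,\mathbb E|X-X'|^2\;\mathbb E|Y-Y'|^2 .
$$

Indeed, after centring, the left side is $2\mathbb E|X|^2|Y|^2+2\mathbb E|X|^2\,\mathbb E|Y|^2+4\|\mathbb EXY^T\|_{\rm HS}^2$. Take $X=e(jh/n)$ and $Y=e(jh'/n)$, with $j$ uniform in $S$. This gives $\|M\|_{\rm HS}^2\ge2\mu(h)^2\mu(h')^2$, and so $\sigma_1\ge\mu(h)/6$.

Let $d_1,d_2,d_3$ be the three differences coprime to $n$, and put $\ell(h)=-\sum_i\log|\sin(\pi d_ih/n)|$. Then $\sum_{h\ne0}\ell(h)^3\le Cn$. Since $M$ has zero diagonal, its principal minor on the three chosen indices has modulus $16m^{-3}e^{-\ell(h)-\ell(h')}$. This modulus is at most $\sigma_1\sigma_2\sigma_3\le\sigma_3$.

The characteristic function of the form has modulus $\prod_i(1+4\sigma_i^2\tau^2)^{-1/4}$, whose integral is at most $C\sigma_1^{-1}\log(e/\sigma_3)$. Therefore

$$
\mathbb P(|\Lambda_{k+h}-\Lambda_k|\le\eta)\le\frac{C\eta}{\mu(h)}\big(\log m+\ell(h)+\ell(h')\big). \tag{11}
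$$

Diagonalising the form and conditioning on all but the leading coordinate also gives

$$
\mathbb P(|\Lambda_{k+h}-\Lambda_k|\le\eta)\le C\big(\eta/\mu(h)\big)^{1/2}. \tag{12}
$$

The constants in (11) and (12) are absolute.

*Step 2: counting the shifts $h$.* Give $\mathbb R^S/\mathbb R(1,\dots,1)$ the Euclidean norm $|v|^2=m^{-2}\sum_{i,j}(v_i-v_j)^2$. Let $\mathcal L$ be the lattice that is the image of $\mathbb Z^S+\mathbb Z\,(j/n)_{j\in S}$. Each $v\in\mathcal L$ *lifts* a unique $h$, in the sense that $v_i-v_j\equiv(i-j)h/n$ modulo one. We use three facts.

- Every lift satisfies $\mu(h)\le\pi|v|$.
- Some lift satisfies $|v|\le\mu(h)$. To see this, choose $i$ with $m^{-1}\sum_j\sin^2(\pi(j-i)h/n)\le\mu(h)^2$, and reduce $(j-i)h/n$ to $[-\frac12,\frac12]$.
- Distinct lifts of the same $h$ are at least $m^{-1/2}$ apart, since they differ by a non-constant integer vector.

Let $\mathcal N(r)$ count the lattice points of norm at most $r$, and put $r_0=1/(4\sqrt m)$. For large $m$, points of norm at most $r_0$ lift distinct elements of $\Gamma$. Thus $\mathcal N(r_0)\le C_\delta n/m$.

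If $r\le r_0$ and the ball of radius $r$ contains two linearly independent lattice vectors, then

$$
\mathcal N(r)\le C(r/r_0)^2\mathcal N(r_0)\le C_\delta nr^2. \tag{13}
$$

It suffices to check this for $r\le r_0/10$. Every point in the plane of the two vectors is within $r$ of $\mathcal L$. In that plane, take a square grid of mesh $5r$ inside the disc of radius $r_0/2$, and round it to $\mathcal L$. We obtain at least $C^{-1}(r_0/r)^2$ disjoint balls of radius $r$, centred at lattice points and contained in the ball of radius $r_0$. This proves (13).

Let $w$ be a shortest non-zero lattice vector, let $\lambda=|w|$, and let $w$ lift $h_1$. Fix a small $\kappa>0$ and set

$$
R=\kappa r_0/\lambda,\qquad \mathcal E=\{lh_1:1\le|l|\le R\},\qquad\Gamma'=\Gamma\setminus(\mathcal E\cup\{0\}).
$$

If $h\in\Gamma'$ and $\mu(h)\le r\le\kappa r_0$, then $h$ has a lift of norm at most $r$ that is not collinear with $w$. So (13) applies. Using (10) for larger $r$, we find

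$$
\#\{h\in\Gamma':\mu(h)\le r\}\le C_{\delta,\kappa}\,n\min(r^2,1/m).
$$

A dyadic sum gives $\sum_{\Gamma'}\mu(h)^{-3/2}=O(nm^{-1/4})$. Sum (11) over $k$ and apply Hölder's inequality. The shifts in $\Gamma'$ contribute at most

$$
CK\sum_{h\in\Gamma'}\frac{\log m+\ell(h)}{\mu(h)}=O(nm^{-1/6}\log m)=o(n).
$$

*Step 3: the exceptional line.* Suppose $R\ge1$, as otherwise $\mathcal E$ is empty. The multiples of $w$ show that $r_0/\lambda\le\mathcal N(r_0)$, so $n\lambda\ge\sqrt m/C_\delta\to\infty$. Also $h_1\ne0$, $\mu(h_1)\ge\lambda$, and $\mu(2k+h_1)\ge0.6-\pi r_0\ge1/4$.

Interpolate the levels by

$$
F(\tau)=\frac1m\Big|\sum_jg_je(jk/n+\tau w_j)\Big|^2,\qquad F(l)=\Lambda_{k+lh_1}.
$$

The quadratic form $F''(\tau)$ has zero diagonal, and its entries are bounded by $4\pi^2(w_i-w_j)^2/m$. Since $(w_i-w_j)^2\le m\lambda^2$, we get $\mathbb E|F''(\tau)|\le C\sqrt m\,\lambda^2$. Hence $\mathbb E\int_{-R}^R|F''|\le C\kappa\lambda$.

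By Markov's inequality and (12), outside an event of probability $C\kappa^{1/4}$ we have

$$
\int_{-R}^R|F''|\le\sqrt\kappa\,\lambda,\qquad |F(1)-F(0)|\ge2\sqrt\kappa\,\lambda .
$$

Then $|F'|\ge\sqrt\kappa\,\lambda$ throughout $[-R,R]$, and this exceeds $K/n$ for large $n$. So $\mathcal E$ contributes at most $C\kappa^{1/4}n$, with $C$ absolute. Let $\kappa\to0$. ∎

We now resample a small Gaussian part of the entries. Independent displacements of points produce a Poisson process, an idea due to Dobrushin (see [13]). Lemma 3 makes the displacements of neighbouring levels nearly independent.

*Proof of Theorem 2.* Let $f$ be supported in $[-s,s]$, and put $\chi=1-e^{-f}$ and $y=\int\chi$. Fix $0<\theta<1/4$ and take $t$ uniform on $[\theta N,(1-\theta)N]$. Fix a large $L$ and a small $\delta$, and set $K=s+L^2$ and $\varepsilon=L/N$. Constants in $O(\cdot)$ below depend only on $f$ and $\theta$.

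The function $U(z)=N(1-e^{-|z|^2})$ is $N$-Lipschitz and maps a standard complex Gaussian to the uniform law on $[0,N]$. With an independent copy $(Z_k')$ of $(Z_k)$, realise the unfolded levels as

$$
u_k=U\big(\sqrt{1-\varepsilon^2}\,Z_k+\varepsilon Z_k'\big).
$$

Since $|u_k-U(Z_k)|\le L(|Z_k|+|Z_k'|)$,

$$
\mathbb P\big(|u_k-U(Z_k)|>L^2\big)\le2/L. \tag{14}
$$

Call $k\in\{1,\dots,N\}$ *good* if it is regular and is not counted in Lemma 3, applied to $(Z_k)$ with the constant $12K/\theta$. Call a good $k$ a *candidate* if $|U(Z_k)-t|\le K$. Averaging over $t$, Lemma 3 and (14) show that a non-candidate contributes to $\sum f(u_k-t)$ with probability $O(1/L)+o(1)$.

For large $n$, two distinct candidates satisfy $\big||Z_k|^2-|Z_l|^2\big|\le12K/(\theta n)$, and hence $k\pm l\notin\Gamma$. Condition on $(Z_k)$ and $t$, and let $J$ be the number of candidates. The covariance matrix of their variables $Z_k'$ differs from the standard one by $O(\delta)$ in each entry. By Pinsker's inequality, these variables are within $O(J\delta)$ in total variation of independent standard complex Gaussians. As $\mathbb EJ\le4K$,

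$$
\mathbb Ee^{-\sum f(u_k-t)}=\mathbb E\prod_{k\text{ good}}\big(1-p_t(Z_k)\big)+O(1/L+K\delta)+o(1). \tag{15}
$$

Here, with $\zeta$ a standard complex Gaussian,

$$
p_t(z)=\mathbf 1_{\{|U(z)-t|\le K\}}\;\mathbb E\,\chi\big(U(\sqrt{1-\varepsilon^2}\,z+\varepsilon\zeta)-t\big).
$$

The set $\{|U-t|\le s\}$ is an annulus of width $O(1/N)$, and $|z+\varepsilon\zeta|$ has density $O(1/\varepsilon)$ uniformly in $z$. Thus $p_t=O(1/L)$. The product in (15) is therefore $e^{-Y}+O(Y/L)$, where $Y=\sum_{k\text{ good}}p_t(Z_k)$.

Let $y_t=N\,\mathbb Ep_t(\zeta)$. Without the indicator in $p_t$ this would equal $y$. So $y_t\le y$, and the argument for (14) shows that $y-y_t$ has $t$-average $O(1/L)$.

The functions $p_t$ are supported in a bounded set depending only on $\theta$. On that set, the density of a regular $Z_k$ is $1+O(\delta)$ times the standard density. The same holds for a regular pair with $k\pm l\notin\Gamma$. Only such pairs and diagonal terms contribute to $Y^2$, so

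$$
\mathbb EY^2\le y^2+O(\delta+1/L).
$$

Goodness does not depend on $t$, and $\int p_t(z)\,dt\le y$ for every $z$. Omitting the indices that are not good therefore costs $o(1)$ in the mean, and

$$
\mathbb EY\ge y-O(\delta+1/L)-o(1).
$$

Hence $\mathbb E(Y-y)^2=O(\delta+1/L)+o(1)$. In (15), let $n\to\infty$, $\delta\to0$, $L\to\infty$ and $\theta\to0$, in that order. This proves (1) in expectation for every $f$. So the levels seen from $t$, averaged over the ensemble, converge to the Poisson process.

To remove the ensemble average, write $\Theta(t)=e^{-\sum f(u_k-t)}$. For fixed $T$, and $t$ uniform on $[0,N]$,

$$
\mathbb E\Big|\frac1N\int_0^N\Theta-e^{-y}\Big|\le\mathbb E\Big|\frac1T\int_0^T\Theta(t+\tau)\,d\tau-e^{-y}\Big|+O(T/N).
$$

The right side converges to its value for the Poisson process. That value is $O(T^{-1/2})$, because disjoint windows are independent. Let $T\to\infty$. ∎

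### 2.3. A lower bound for consecutive entries

The condition $m\to\infty$ cannot be removed from Theorem 2.

**Theorem 3.** *Fix $m\ge2$. Let $a_0,\dots,a_{m-1}$ be independent standard Gaussians and let all other $a_j$ vanish. Unfold with the limiting distribution function of the given realisation. Almost surely,*

$$
\liminf_{n\to\infty}\ \sup_{s\ge0}|W(s)-e^{-s}|\ge\frac1{6m}.
$$

*Proof.* Write $|\sum_ja_je^{\mathrm ijx}|^2=T(\cos x)$, where $T$ is almost surely a polynomial of degree $D=m-1$. Almost surely, $T(1)$ is neither $T(-1)$ nor a complex critical value of $T$. Indeed, failure is an algebraic condition on the $a_j$, and it does not occur for the coefficients of $(1+z)^D$.

Remove the critical values and $T(\pm1)$ from $T([-1,1])$. On each remaining interval, the equation $T(\cos x)=E$ has analytic solutions $X_1(E),\dots,X_d(E)$ in $(0,\pi)$, with $d\le D$. The limiting density is $\rho=\pi^{-1}\sum|X_i'|$.

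The derivatives $X_i'=-1/(T'(\cos X_i)\sin X_i)$ are linearly independent. To see this, move $\cos X_i$ to $1$ along a complex path which, before its endpoint, avoids the preimages of all critical values and of $T(\pm1)$. Continue all the solutions along the image of this path under $T$. Their cosines tend to distinct simple roots of $T=T(1)$, none equal to $-1$. So $X_i'$ becomes unbounded while the other derivatives stay bounded.

By the Riemann–Lebesgue lemma and Weyl's criterion, the phases $nX_i(E)/2\pi$ modulo one become uniform and independent, of each other and of $E$. Near $E$, solution $i$ contributes in the limit an arithmetic progression of unfolded density $w_i=|X_i'|/(\pi\rho)$, and $\sum w_i=1$. The probability that $(t,t+1]$ is empty thus tends to

$$
\int\rho(E)\prod_i\big(1-w_i(E)\big)\,dE\le(1-1/D)^D\le e^{-1-1/(2D)}.
$$

By (2),

$$
\lim_{n\to\infty}\int_0^1\big(W(s)-e^{-s}\big)ds\ge e^{-1}\big(1-e^{-1/(2D)}\big)\ge\frac1{e(2m-1)}>\frac1{6m}.\qquad∎
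$$

## 3. Symmetric circulant matrices

Let $C_{ij}=a_{j-i\bmod n}$ with $a_j=a_{n-j}$, for $n$ of either parity. Apart from at most two levels, each parity sector has the spectrum $\Lambda_k=\sum_ja_j\cos(jx_k)$, $1\le k\le N$. The diagonal entry only shifts it.

In the simplest case there is one independent off-diagonal entry. The unfolded levels are then equally spaced or degenerate, as at the start of Section 2. Two entries suffice.

**Theorem 4.** *Fix non-zero real numbers $a,b$ and assume (4). Let $a_1=a_{n-1}=a$, $a_q=a_{n-q}=b$ and all other $a_j=0$. Then each parity sector of $C$ has a Poisson spectrum.*

*Proof.* Here $\Lambda_k=2a\cos x_k+2b\cos(qx_k)$. Apply Proposition 1 with $A=2a\cos x$, $B=2|b|$ and $\varphi\in\{0,\pi\}$. ∎

For $a=b=1$, this is the adjacency matrix of the $4$-regular circulant graph with steps $1$ and $q$.

## 4. Palindromic symmetric Toeplitz matrices

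Keep the entries of Theorem 4, set $a_n=a_0$, and let $H_{ij}=a_{|i-j|}$ for $0\le i,j\le n$. This palindromic matrix of size $n+1$ contains $C$ as a principal submatrix, a relation used by Massey, Miller and Sinsheimer [14].

More precisely, $H=VCV^T$, where $V$ appends a copy of the zeroth coordinate. Since $V^TV=1+\mathbf e_0\mathbf e_0^T$, the rank one determinant formula gives

$$
\det(z-H)=z\det(z-C)\Big(2+\frac zn\operatorname{tr}(C-z)^{-1}\Big).
$$

The odd sector is spanned by $\mathbf e_0-\mathbf e_n$ and the vectors $(\sin jx_k)_j$. Its levels are $0,\Lambda_1,\dots,\Lambda_N$, so it is Poisson. The even levels are the zeros of

$$
\prod_{0\le k\le n/2}(z-\Lambda_k)\cdot\Big(2+\frac zn\operatorname{tr}(C-z)^{-1}\Big). \tag{16}
$$

Let $\rho$ be the density of $2a\cos x+2b\cos y$ for independent uniform angles, let $\Phi$ be its distribution function, and put $G(E)=\mathrm{p.v.}\int\rho(x)(x-E)^{-1}dx$.

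**Theorem 5.** *Under the assumptions of Theorem 4, unfold the even levels of $H$ by $N\Phi$ and view them from a uniform point of $[0,N]$. They converge in law to the set of solutions $z$ of*

$$
\lim_{R\to\infty}\sum_{p\in\Pi,\ |p|\le R}\frac1{p-z}=-\frac{2/E+G(E)}{\rho(E)},
$$

*where $\Pi$ is a unit Poisson process and $E$ is independent of it with density $\rho$.*

The left side is the Poisson–Stieltjes function, whose almost sure convergence is proved in [15, Section 4]. For fixed $E$, the solutions have the singular statistics of Bogomolny, Gerland and Schmit [16], who computed their pair correlation and found linear level repulsion.

*Proof.* Let $E$ have density $\rho$. Put $p_k=N(\Lambda_k-E)$ and $G_n(z)=N^{-1}\sum_{k=1}^N(\Lambda_k-z)^{-1}$. For $L>0$,

$$
G_n(E+z/N)=\operatorname{Re}G_n(E+\mathrm iL/N)+\sum_k\Big(\frac1{p_k-z}-\frac{p_k}{p_k^2+L^2}\Big). \tag{17}
$$

For fixed $L$ and bounded $z$, the distant terms are $O(p_k^{-2})$. The sum $\sum_{|p_k|>R}p_k^{-2}$ has Lebesgue integral $2/R$ in $E$, so these terms are uniformly small in probability. By (9), the sum in (17) converges in law, jointly with $E$ and its poles, to the same sum over a Poisson process of intensity $\rho(E)$.

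The same argument applies to $\operatorname{Im}G_n(E+\mathrm iL/N)=\sum_kL/(p_k^2+L^2)$. Given $E$, its limit has mean $\pi\rho(E)$ and variance $\pi\rho(E)/(2L)$. Thus $\pi^{-1}\operatorname{Im}G_n(E+\mathrm iL/N)\to\rho(E)$ in probability, as $n\to\infty$ and then $L\to\infty$. Both sides are probability densities in $E$, so the convergence holds in $L^1(dE)$ by Scheffé's lemma.

Kolmogorov's inequality says that the Hilbert transform of $\phi\in L^1$ exceeds $\eta$ in modulus on a set of measure at most $C\|\phi\|_1/\eta$ [11, Ch. I]. Applying it to the difference of the two densities gives $\operatorname{Re}G_n(E+\mathrm iL/N)\to G(E)$ in probability. Also, the symmetric Poisson sum $\sum p/(p^2+L^2)$ has mean zero and variance $\pi\rho(E)/(2L)$. Hence (17) converges in law to $G(E)+\sum_p(p-z)^{-1}$, summed symmetrically.

Away from the points $\pm2a\pm2b$, we have $n^{-1}\operatorname{tr}(C-z)^{-1}=(2N/n)G_n(z)+O(1/n)$. On a disc $|z|<r$, the value of (16) at $E+z/N$ is therefore a non-vanishing factor times

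$$
\prod_{|p_k|<r}(z-p_k)\cdot\Big(\frac2E+G_n(E+z/N)+o(1)\Big).
$$

This holomorphic function converges in law, locally uniformly. Its limit does not vanish at the Poisson points, because they are simple poles of the sum. Hurwitz's theorem gives convergence of the zeros. Rescaling by $\rho(E)$, as after (9), completes the proof. ∎

## 5. Summary and discussion

The $(n+1)/2$ non-zero entries of the reverse cyclic ensemble of [3] can be reduced to three, and no further, without losing Poisson statistics. If the entries are Gaussian and remain consecutive, Poisson statistics holds exactly when their number tends to infinity. For prime $n$, the same condition is enough for every placement of the zeros. The position of the zeros is thus decisive for three entries, where $\{0,1,q\}$ is Poisson and $\{0,1,2\}$ is not, while for prime $n$ it no longer matters once $m\to\infty$. The contrast between symmetric circulant and palindromic Toeplitz matrices seen in [3] is already present with two deterministic entries.

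Some restriction on $q$ is needed in Theorem 1. If $b=c$, $q$ is even and $n=q^2-1$, then $\Lambda_{qk}=\Lambda_k$, and almost all levels are degenerate. We do not know whether the theorem extends to $q\sim n^\delta$ for small fixed $\delta>0$. We also leave open whether the coprimality condition in Theorem 2 can be weakened to the requirement that $S-S$ generate $\mathbb Z_n$, and whether $1/m$ is the true order in Theorem 3.
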